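# Why Almost-Orthogonal Layers Are Almost Orthogonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost-orthogonal Lipschitz (AOL) layers are made 1-Lipschitz by a closed-form rescaling of their columns. The rescaling does not enforce orthogonality, and the name rests on an experimental observation. In this work, we ask which weights are optimal for an AOL layer when the task calls for a map that is far from orthogonal.

Our main result answers this for well-conditioned least-squares problems with $m$ inputs in a random basis. Above an explicit threshold, the optimal weight matrix is exactly orthogonal. Below it, each column is exactly orthogonal to all but $\Theta(\sqrt{m\log m})$ others, and the condition number is $1+m^{-1/4+o(1)}$. For arbitrary Lipschitz losses, AOL gains asymptotically nothing over matrices with orthogonal columns once the effective dimension of the data grows faster than $\log m$, and this condition is sharp. Optimal full-size convolutions are almost orthogonal only up to one spatial filter shared by all channels.

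## 1 Introduction

Networks built from 1-Lipschitz layers come with a guarantee of robustness. Orthogonal layers are a popular choice for them, because they preserve the norms of activations and gradients, but they are costly to parameterize.

Prach and Lampert [1] proposed the cheaper AOL rescaling. They observed that the trained weights are close to orthogonal, apart from a few column pairs. Their explanation is that non-orthogonal weights lose dynamic range, which the loss penalizes.

This explanation concerns tasks that reward large outputs. *What does an AOL layer do when the task asks for non-orthogonal weights?* Suppose, for example, that the inputs are white and the labels come from a matrix with half of its singular values equal to $1$ and half equal to $1/2$. A spectrally normalized layer fits this task exactly. We show that, in a generic basis, *every* singular value of the best AOL layer tends to $3/4$.

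More generally, we prove the following for inputs presented in a random basis.

**Almost orthogonality.** The least-squares optimum is within $m^{-1/4+o(1)}$ of a multiple of an orthogonal matrix in spectral norm. The exponent is sharp.

**Exact zeros.** Depending on a single number computed from the data, either all columns are exactly orthogonal, or each column has $\Theta(\sqrt{m\log m})$ non-orthogonal partners.

**Arbitrary losses.** Whatever Lipschitz network follows the layer, orthogonal columns do asymptotically as well as AOL, provided the data has effective dimension $\gg\log m$.

**Convolutions.** Correlations between channels disappear, but one common spatial filter can survive.

The cause is that the rescaling imposes an $\ell_1$-type constraint on the Gram matrix of the weights. This makes the optimal Gram matrix sparse, and a sparse matrix cannot align with generic directions.

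## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Further, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, $X_i$ is the $i$-th column of $X$, and $|X|$ is the entrywise absolute value. We call $Q$ *orthogonal* if $Q^\top Q=I$. Throughout, $m\ge3$.

The AOL weight matrix with parameter $P\in\mathbb R^{n\times m}$ is

$$W=PD,\qquad D_{ii}=\Big(\sum_j|P^\top P|_{ij}\Big)^{-1/2},\tag{1}$$

where $D$ is diagonal and $D_{ii}=0$ for zero columns. We denote the set of these matrices by $\mathcal A$.

The data $(x,y)$ is fixed, "avg" denotes the average over it, and $\Sigma_0=\operatorname{avg}xx^\top$. The layer receives $Vx$, where $V$ is uniformly distributed on $SO(m)$. A loss $\mathcal L$ thus becomes $\mathcal L_V(W)=\mathcal L(WV)$. All probabilities and expectations refer to $V$.

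We use four known facts. In the first two, $SO(m)$ carries the Frobenius metric, whose Ricci curvature is $(m-2)/4$.

**(F1)** [2] If $f:SO(m)\to\mathbb R$ is $\lambda$-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-(m-2)t^2/(8\lambda^2)}$.

**(F2)** [3, Theorem 1.1] Let $F$ map $SO(m)$ to symmetric matrices, and let $\Gamma(F)=\sum_a(\partial_aF)^2$, summed over an orthonormal tangent basis. For integers $q\ge1$,
$$\mathbb E\operatorname{tr}(F-\mathbb EF)^{2q}\le\Big(\frac{8q}{m-2}\Big)^q\,\mathbb E\operatorname{tr}\Gamma(F)^q .$$
This extends from differentiable to Lipschitz $F$ by smoothing.

**(F3)** [4] Let $X=\sum_kz_kz_k^\top$ with $z_k\in\mathbb R^m$, and let $0<\delta<1$. There are weights $s_k\ge0$, of which $O(m/\delta^2)$ are non-zero, with $(1-\delta)X\preceq\sum_ks_kz_kz_k^\top\preceq(1+\delta)X$.

**(F4)** [5] For $X,Y\succeq0$, we have $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$.

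## 3 Related work

### 3.1 Approximately orthogonal layers

The closest result is due to Araujo et al. [6], who connect AOL to diagonal dominance. Their Theorem 2 fixes $P$ and shows that, among the rescalings certified by diagonal dominance, (1) brings $W^\top W$ closest to $I$. It involves no loss and does not bound the remaining distance. Recent work still describes the near-orthogonality of trained AOL layers as an experimental finding [7]. Achour et al. [8] analyze approximate orthogonality of convolutions when it is encouraged by an explicit penalty.

### 3.2 Diagonal dominance and sparsity

The cones in Lemma 1(ii) are the matrices of factor width two and their dual, studied by Boman et al. [9]. Blekherman et al. [10] bound how far such dual cones are from the positive semidefinite cone. The map $M(G)$ in the appendix comes from Bures–Wasserstein geometry [11]. Bounding errors and support sizes through optimality conditions is standard for the lasso [12], and we borrow that technique.

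### 3.3 Relation to this work

To our knowledge, no earlier result shows that the weights minimizing a loss over $\mathcal A$ are close to orthogonal. Unlike in the ordinary lasso, the $\ell_1$ weights here depend on the solution, and we need control in spectral norm. We handle both by differentiating the optimum with respect to the basis $V$.

## 4 Optimal Weights of AOL Layers

We first describe $\mathcal A$ through Gram matrices. For symmetric $G$, let $G^\sharp$ be $G$ with its off-diagonal entries replaced by their absolute values. In any dimension, define the following sets of symmetric matrices:
$$\mathcal K=\{G: G^\sharp\preceq I\},\qquad \mathcal C=\{Z:\ Z_{ii}\ge0,\ |Z_{ij}|\le\sqrt{Z_{ii}Z_{jj}}\ \text{ for all } i,j\}.$$
Testing with the all-ones vector gives

$$\sum_{i\ne j}|G_{ij}|\le m-\operatorname{tr}G\qquad\text{for }G\in\mathcal K.\tag{2}$$

**Lemma 1 (Gram Matrices of AOL Layers).**

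*(i) If $W\in\mathcal A$, then $W^\top W\in\mathcal K$. If $|W^\top W|u=u$ for a positive vector $u$, then $W\in\mathcal A$. If $\||W^\top W|\|=1$, then $W$ lies in the closure of $\mathcal A$.*

*(ii) $G\in\mathcal K$ if and only if $\langle Z,I-G\rangle\ge0$ for all $Z\in\mathcal C$. Equivalently, $I-G$ is a sum of matrices $zz^\top$ in which $z$ has at most two non-zero entries. In particular, $\mathcal K$ is closed and convex.*

*(iii) If $G\in\mathcal K$, $Z\in\mathcal C$ and $\langle Z,I-G\rangle=0$, then $u_i=\sqrt{Z_{ii}}$ satisfies*

$$G^\sharp u=u,\qquad Z_{ij}G_{ij}=u_iu_j|G_{ij}|\quad(i\ne j).\tag{3}$$

*Proof.* (i) For $W=PD$, set $u_i=1/D_{ii}$, or $u_i=1$ for a zero column. Then $|W^\top W|u\le u$, so the spectral radius of $|W^\top W|$ is at most $1$. For the second claim, take $P=W\operatorname{diag}(u)$. For the third, add a small multiple of the all-ones matrix to $W$, so that the Gram matrix has no zero entry. Then renormalize and let $u$ be the Perron vector.

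(ii) For $Z\in\mathcal C$ with diagonal entries $u_i^2$, we have $\langle Z,G\rangle\le u^\top G^\sharp u$. For every $u\ge0$, some such $Z$ gives equality. As $G^\sharp$ has a non-negative top eigenvector, the first equivalence follows. The second holds because $\mathcal C$ is the dual of the closed cone generated by these matrices $zz^\top$.

(iii) Equality holds throughout $\|u\|^2=\langle Z,G\rangle\le u^\top G^\sharp u\le\|u\|^2$. ∎

By (i), the more general rescaling $D_{ii}^{-2}=\sum_j|P^\top P|_{ij}q_j/q_i$ of [6] yields no new linear layers: take $u_i=q_i/D_{ii}$ on the non-zero columns. Our results therefore cover it as well.

We now compare $\mathcal A$ with the set $\mathcal O$ of $n\times m$ matrices whose columns are pairwise orthogonal and have norm at most $1$.

**Theorem 1 (Arbitrary Losses).** *Let $\operatorname{tr}\Sigma_0=1$, and let $r=1/\|\Sigma_0\|$ be the effective dimension. Suppose that*

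$$|\mathcal L(W)-\mathcal L(W')|\le\|(W-W')\Sigma_0^{1/2}\|_F\quad\text{for all }W,W'.\tag{4}$$

*Then, with probability at least $1-e^{-m}$ and with an absolute implied constant,*
$$\Big|\inf_{\mathcal A}\mathcal L_V-\min_{\mathcal O}\mathcal L_V\Big|=O\Big(\big(\tfrac{\log m}{r}\big)^{1/6}\Big).$$

*Proof.* Let $\delta=(\log m/r)^{1/3}$, which is at least $m^{-1/3}$. We may assume $\delta<1$, since $|\mathcal L_V(W)-\mathcal L(0)|\le1$ whenever $\|W\|\le1$. Let $\mathcal G$ be the set of Gram matrices of $n\times m$ matrices that lie in $\mathcal K$. For $G\in\mathcal G$, define
$$f_G(V)=\min\{\mathcal L(WV):W^\top W=G\}.$$
By (4), $f_G$ is $r^{-1/2}$-Lipschitz.

Let $W,W'$ have Gram matrices $G,G'$, and put $X=WV\Sigma_0^{1/2}$, $Y=W'V\Sigma_0^{1/2}$. We have $\|XY^\top\|_*\ge\operatorname{tr}\big((X^\top X)^{1/2}(Y^\top Y)^{1/2}\big)$. Hence (F4) gives
$$\min_{U\in O(n)}\|X-UY\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\|XY^\top\|_*\le\|X^\top X-Y^\top Y\|_*\le\|G-G'\|.$$
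Therefore $|f_G-f_{G'}|\le\|G-G'\|^{1/2}$.

Apply (F3) to the decomposition of $I-G$ in Lemma 1(ii). It shows that $G$ is within $\delta$, in spectral norm, of a matrix with $O(m/\delta^2)$ non-zero entries. Rounding these to multiples of $\delta/m$ costs at most another $\delta$. So $\mathcal G$ has a $4\delta$-net of size $\exp O(m\delta^{-2}\log m)=\exp O(mr\delta)$. By (F1) and a union bound, with the stated probability,
$$\sup_{G\in\mathcal G}|f_G-\mathbb Ef_G|=O(\sqrt\delta).$$

Write $G=U^\top\Lambda U$ with $U\in SO(m)$ and $\Lambda$ diagonal. Then $\Lambda\in\mathcal G$ and $f_G(V)=f_\Lambda(UV)$, so $\mathbb Ef_G=\mathbb Ef_\Lambda$. This proves $\min_{\mathcal O}\mathcal L_V\le\inf_{\mathcal A}\mathcal L_V+O(\sqrt\delta)$.

Conversely, $0\in\mathcal A$, and any other $W\in\mathcal O$ enters the closure of $\mathcal A$ when one non-zero column is stretched to length $1$. This changes the loss by at most $r^{-1/2}\le\sqrt\delta$. ∎

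**Proposition 1 (Sharpness).** *Let $n=m$, and let $r$ be even with $r\to\infty$ and $r=O(\log m)$. There are $\Sigma_0$ and $\mathcal L$ as in Theorem 1 for which $\min_{\mathcal O}\mathcal L_V-\inf_{\mathcal A}\mathcal L_V$ exceeds a positive constant with probability tending to $1$.*

*Proof.* Let $\Pi_+$ and $\Pi_-$ project onto the first $r/2$ and the next $r/2$ coordinates. Set
$$\Sigma_0=(\Pi_++\Pi_-)/r,\qquad \mathcal L(W)=\big(\|W\Pi_-\|_F-\|W\Pi_+\|_F\big)/\sqrt{2r}.$$
With $X=V(\Pi_+-\Pi_-)V^\top$, every $W\in\mathcal O$ has $\mathcal L_V(W)^2\le\sum_i|X_{ii}|/(2r)$. This tends to $0$ in probability, because $\mathbb EX_{ii}^2=2r/(m(m+2))$.

Now let $k=\min(r/2,\lfloor\frac12\log_2m\rfloor)$. Group the indices $i$ by the signs of $V_{i1},\dots,V_{ik}$, and let $W$ average the coordinates within each group. This is a projection of rank at most $\sqrt m$, and $W\in\mathcal A$ by Lemma 1(i).

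For $a\le k$, the sign vector of $V_a$ lies in the range of $W$, so $\|WV_a\|\ge\|V_a\|_1/\sqrt m$. By (F1), all these values exceed $1/2$ with probability tending to $1$. For $a>k$, conditioning on the first $k$ columns gives $\mathbb E\|WV_a\|^2\le\sqrt m/(m-k)$. Hence $\mathcal L_V(W)\le-\sqrt{k/(8r)}+o(1)$ in probability, and $k/r$ is bounded below. ∎

**Discussion.** Condition (4) holds for $\mathcal L(W)=\inf_h\operatorname{avg}h(Wx,y)$, where $h$ ranges over any family of non-negative functions that are 1-Lipschitz in the first argument. So $h$ may contain the bias and all later layers, optimized jointly with $W$.

For $n<m$, a matrix in $\mathcal O$ has at most $n$ non-zero columns. On such inputs, a dimension-reducing AOL layer is therefore asymptotically no better than one that ignores $m-n$ of its inputs.

### 4.1 Fully-Connected Layers

Theorem 1 compares optimal values. For the squared loss we can describe the optimal weights themselves. Let $n\ge m$ and

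$$\mathcal L_V(W)=\operatorname{avg}\|WVx-y\|^2=\langle\Sigma,W^\top W\rangle-2\langle B,W\rangle+\text{const},\tag{5}$$

where $\Sigma=V\Sigma_0V^\top$ and $B=(\operatorname{avg}yx^\top)V^\top$. We no longer normalize $\operatorname{tr}\Sigma_0$. We assume that $B$ has rank $m$ and write its polar decomposition as $B=QS$.

Expanding the square shows that, whenever $M\succ0$ and $W_0M=B$,

$$\mathcal L_V(W)-\mathcal L_V(W_0)=\|(W-W_0)M^{1/2}\|_F^2-\langle M-\Sigma,\ W^\top W-W_0^\top W_0\rangle.\tag{6}$$

**Lemma 2 (Exact Orthogonality).** *For every $V$, the matrix $Q$ minimizes (5) over $\mathcal A$ if and only if $S-\Sigma\in\mathcal C$. It is then the only minimizer.*

*Proof.* Use (6) with $W_0=Q$ and $M=S$. Sufficiency and uniqueness follow from Lemma 1(ii). For necessity, let $z$ be a unit vector with at most two non-zero entries. For $0<t<1$, the matrix $Q(I-tzz^\top)$ lies in the closure of $\mathcal A$. Its loss is $\mathcal L_V(Q)+2t\,z^\top(S-\Sigma)z+O(t^2)$, so $z^\top(S-\Sigma)z\ge0$. ∎

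Define
$$\gamma=\frac{\operatorname{tr}S}{\operatorname{tr}\Sigma},\qquad R=\frac S\gamma-\Sigma,\qquad v=\frac{\|R\|_F^2}m .$$
The numbers $\gamma$ and $v$ do not depend on $V$. The best multiple of an orthogonal matrix is $\gamma Q$, while the unconstrained optimum is $\gamma Q(I+R\Sigma^{-1})$. So $v$ measures how strongly the task asks for non-orthogonal weights.

From now on we fix $\kappa\in(0,1)$ and take $m$ sufficiently large. The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $o(\cdot)$ depend only on $\kappa$.

**Theorem 2 (Optimal Fully-Connected AOL Layers).** *Let the eigenvalues of $\Sigma$ and $S$ lie in $[\kappa,1/\kappa]$. The following holds with probability at least $1-1/m$.*

*(a) If $\gamma\ge1+\kappa$, the unique minimizer of (5) over $\mathcal A$ is the orthogonal matrix $Q$.*

*(b) If $\gamma\le1-\kappa$ and $v\ge\kappa$, there is a unique minimizer $W$, and it has these properties.*

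1. *For every column of $W$, the number of other columns not exactly orthogonal to it is $\asymp\sqrt{m\log m}$.*
2. *The condition number of $W$ is $1+m^{-1/4+o(1)}$, and*
$$\frac{\|W-\gamma Q\|_F}{\sqrt m}\asymp(m\log m)^{-1/4},\qquad\|W-\gamma Q\|\lesssim\frac{(\log m)^{3/4}}{m^{1/4}}.$$
3. *$\mathcal L_V(\gamma Q)-\mathcal L_V(W)=(1-\gamma^2+o(1))\sqrt{v\,m\log m}$.*

For part (a), the mean of $S-\Sigma$ is $\lambda I$ with $\lambda\ge\kappa^2$. By (F1), with the stated probability all entries are within $O(\sqrt{\log m/m})$ of their means. Then $S-\Sigma\in\mathcal C$ and Lemma 2 applies.

The proof of part (b) is in the appendix. Its main step shows that sparsity of the optimal Gram matrix $G$ makes $\Gamma(G)$ small, so that (F2) forces $G$ towards its mean, a multiple of $I$.

**Discussion.** Over all 1-Lipschitz matrices, the argument of Lemma 2 shows that $Q$ is optimal exactly when $S\succeq\Sigma$. For white inputs, the *smallest* singular value of the target must then be at least $1$. For AOL, the threshold is set by the *average* singular value.

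In case (b), the task does not reward more dynamic range, and the AOL bound is not tight, since $\|W\|=\gamma+o(1)$. The weights are almost orthogonal up to scale nonetheless. The unconstrained optimum improves on $\gamma Q$ by $\gamma^2\|R\Sigma^{-1/2}\|_F^2\asymp m$, and AOL obtains a vanishing fraction of this gain.

Some assumption on the basis is necessary, because every diagonal target of norm $1$ lies in the closure of $\mathcal A$.

### 4.2 Convolutional Layers

We consider cyclic convolutions on a fixed $s\times s$ grid, with kernels that cover the grid. There are $m$ input and $n\ge m$ output channels. We identify a convolution with its Jacobian and rescale that by (1). The rotation $V$ acts on the channels. The data is invariant under cyclic shifts, so $\Sigma$, $S$ and $Q$ are convolutions. Constants may now also depend on $s$.

For a convolution $X$ on $m$ channels, let $\bar X$ be the average of its $m$ diagonal channel blocks. This is a one-channel convolution. Let $h$ minimize
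$$\phi(h)=\operatorname{tr}(\bar\Sigma h-2\bar Sh^{1/2})$$
over the positive semidefinite one-channel convolutions in $\mathcal K$, and put $w=h^{1/2}$. The Fourier basis shows that $\phi$ is strictly convex. So $w$ is unique, and it does not depend on $V$.

**Theorem 3 (Optimal Convolutional AOL Layers).** *Let the eigenvalues of $\Sigma$ and $S$ lie in $[\kappa,1/\kappa]$. With probability at least $1-1/m$, every AOL convolution $W$ whose loss is within $\sqrt m$ of the infimum over AOL convolutions satisfies*
$$\frac{\|W-Q(w\otimes I_m)\|_F}{\sqrt m}\lesssim\Big(\frac{\log m}m\Big)^{1/4}.$$

*Proof.* The derivative of $\phi$ at $h$ in the direction $I-h$ is non-negative. This excludes zero eigenvalues of $h$ and gives $\operatorname{tr}(\bar Sh^{-1/2}(I-h))\le s^2/\kappa$. Hence $\|w^{-1}\|\lesssim1$.

Let $W_0=Q(w\otimes I)$ and $M=(w^{-1}\otimes I)S$. As $w\otimes I$ commutes with all convolutions, $M\succeq\kappa I$ and $W_0M=B$. The matrix $Z=M-\Sigma$ has mean $\bar Z\otimes I$, where $\bar Z=-\nabla\phi(h)$. By (F1), with the stated probability all its entries are within $O(\sqrt{\log m/m})$ of their means.

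For $G=W^\top W$, the average $\bar G$ is feasible for $\phi$, so $\langle\bar Z,\bar G-h\rangle\le0$. By (2), the entries of $G$ and of $h\otimes I$ have absolute sum at most $s^2m$. Thus (6) yields
$$\kappa\|W-W_0\|_F^2\le\mathcal L_V(W)-\mathcal L_V(W_0)+O(\sqrt{m\log m}).$$

Finally, replace $w$ by the identity on one channel of $W_0$. This changes the loss by $O(1)$ and gives a convolution $W_1$ with $\||W_1^\top W_1|\|=1$. The perturbation in Lemma 1(i) preserves convolutions, and its Perron vector is unique, hence shift-invariant. So $W_1$ is a limit of AOL convolutions, and the infimum is at most $\mathcal L_V(W_0)+O(1)$. ∎

**Discussion.** By Lemma 1(ii), $w=I$ exactly when $\bar S-\bar\Sigma\in\mathcal C$. This means that the centre tap of that filter is at least the absolute value of every tap. In contrast, if $(\bar S\bar\Sigma^{-1})^2\in\mathcal K$, then $w=\bar S\bar\Sigma^{-1}$, which need not be a multiple of $I$. So optimal AOL convolutions can stay far from all multiples of orthogonal ones, but to leading order only through one filter common to all channels.

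## 5 Conclusion

We showed that, on generic inputs, near-orthogonality is a property of the optimal AOL weights, even when the task favours other weights. For least squares we found the threshold for exact orthogonality, the order of the number of non-orthogonal column pairs, and the exponent $1/4$ in spectral norm.

The results describe optima of one layer whose input basis is random. They do not describe the trajectory of an optimizer, or a basis that earlier layers adapt. Overlapping convolutions with small kernels are not covered, and our upper and lower bounds in spectral norm differ by a factor $\log m$.

## A Appendix

### A.1 Conventions

Put
$$\ell=\log m,\qquad\tau=\sqrt{\ell/m},\qquad\epsilon=1/\sqrt{m\ell},\qquad g=\gamma^2\in[\kappa^4,1-\kappa].$$
The constant $c>0$ depends only on $\kappa$ and may change between occurrences. *Lipschitz* means $O(1)$-Lipschitz in $V$ for Frobenius norms.

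An event is *likely* if it fails with probability at most $e^{-c\ell^2}$. By (F1), a scalar Lipschitz function is likely within $\ell/\sqrt m$ of its mean. This holds simultaneously for polynomially many such functions.

**Lemma 3.** *Let $F$ be Lipschitz, with values in symmetric matrices of size at most $m$. Suppose $\|\Gamma(F)\|\le\sigma^2$ almost everywhere on a likely event, where $\sigma\ge1/m$. Then $(\mathbb E\|F-\mathbb EF\|^{2q})^{1/(2q)}\lesssim\sigma\tau$ for some integer $q\asymp\ell$.*

*Proof.* We have $\|\Gamma(F)\|\lesssim m^2$ almost everywhere. If the event fails with probability at most $e^{-c\ell^2}$, take $q=\lfloor c\ell/5\rfloor$. Then $\mathbb E\operatorname{tr}\Gamma(F)^q\le2m\sigma^{2q}$, and (F2) gives the claim. ∎

### A.2 Proof of Theorem 2(b)

**Step 1: a candidate Gram matrix.** Let $\mathcal J=\{G:\frac g2I\preceq G\preceq I\}$, and let $\pi$ be the Frobenius projection onto $\mathcal J$. On $\mathcal J$ define
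$$M(G)=S(SGS)^{-1/2}S .$$
Then $M(G)\,G\,M(G)=S^2$ and $M(gI)=S/\gamma$.

The derivative of $-M$ is $X\mapsto S\,\mathcal D(SXS)\,S$. In an eigenbasis of $SGS$, with eigenvalues $\lambda_a$, the operator $\mathcal D$ multiplies entry $(a,b)$ by $1/\big(\sqrt{\lambda_a\lambda_b}(\sqrt{\lambda_a}+\sqrt{\lambda_b})\big)$. So this derivative is self-adjoint, with spectrum in an interval $[\alpha,\beta]\subset(0,\infty)$ that depends only on $\kappa$. Consequently
$$\Psi(G)=\pi G+\beta^{-1}\big(M(\pi G)-\Sigma\big)$$
contracts Frobenius distances by the factor $1-\alpha/\beta$.

Let $G$ be the unique fixed point of $\Psi$ followed by the projection onto $\mathcal K$. Set
$$Z=\beta(\Psi(G)-G),\qquad H=G-gI,\qquad\Delta=R-Z.$$
The matrix $Z$ is an outer normal of $\mathcal K$ at $G$. By Lemma 1(ii), $Z\in\mathcal C$ and $\langle Z,I-G\rangle=0$, so (3) holds with $u_i=\sqrt{Z_{ii}}$. Since $\Delta=\beta\big(H-\Psi(G)+\Psi(gI)\big)$,

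$$\alpha\|H\|_F^2\le\langle\Delta,H\rangle,\qquad\|\Delta\|_F\asymp\|H\|_F.\tag{7}$$

With $M_0$ denoting $M$ for $V=I$, we have $M(X)=VM_0(V^\top XV)V^\top$. For $X\in\mathcal J$ all factors have bounded spectral norm. So $\Psi$ is Lipschitz in $V$, uniformly in its argument, and hence $G$, $Z$ and $\Delta$ are Lipschitz.

Multiplying $V$ on the left by a signed permutation in $SO(m)$ conjugates $G$, $Z$ and $R$ by it. Thus their means are multiples of $I$, and $\mathbb ER=0$ because $\operatorname{tr}R=0$. Also, within each of $H$, $\Delta$ and $R$, the column norms are identically distributed. We write
$$\theta=\mathbb EZ_{ii},\qquad\Omega_i=\{j\ne i:G_{ij}\ne0\},\qquad d_i=\#\Omega_i .$$

**Step 2: first estimates.** Let $\mu=\max_{i,j}|R_{ij}|$. Always $\mu\lesssim1$, and $\mathbb E\mu\lesssim\tau$ by (F1). We have $\langle Z,H\rangle=(1-g)\operatorname{tr}Z$, so (2) and (7) give
$$\alpha\|H\|_F^2+(1-g)\operatorname{tr}Z\le\langle R,H\rangle\le\mu\big(m+2\sqrt m\,\|H\|_F\big).$$
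Hence $\|H\|_F^2+\operatorname{tr}Z\lesssim\mu m$. In particular $\|H\|_F^2\lesssim m$ always, and $\theta$, $\mathbb E\|H_i\|^2$ and $\mathbb E\|\Delta_i\|^2$ are $O(\tau)$. By (F1), it is likely that for all indices

$$|R_{ij}|,|Z_{ij}|\lesssim\frac\ell{\sqrt m},\qquad|G_{ij}|\lesssim\frac\ell{\sqrt m}\ \ (i\ne j),\qquad\|H_i\|^2,\|\Delta_i\|^2\lesssim\tau.\tag{8}$$

**Step 3: the large entries of $R$.** Let $\xi$ be standard Gaussian in $\mathbb R^{m-1}$, and define
$$N_i(t)=\#\{j\ne i:|R_{ij}|>t\},\qquad p(t)=m\,\mathbb P\big(|\xi_1|>t\sqrt{m/v}\big).$$
It is likely that

$$N_i(t)+\ell^2\asymp p(t)+\ell^2\qquad\text{for all }i\text{ and all }t\ge0.\tag{9}$$

Indeed, the law of $R$ is invariant under rotations fixing $e_i$. So the off-diagonal part of $R_i$ has the law of $\rho\,\xi/\|\xi\|$, where $\rho$ is its norm. As $\mathbb E\|R_i\|^2=v$, concentration shows that likely $\rho/\|\xi\|=\sqrt{v/m}\,(1+O(\ell/\sqrt m))$. At the levels $t$ with $p(t)=m2^{-k}\ge\ell^2$, this scale error changes $p$ by a factor $1+o(1)$. Chernoff's bound gives (9) at these levels, and monotonicity gives it for all $t$.

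We also use the following Gaussian tail estimates, where $0\le b\lesssim1$ and $t\asymp\tau$:

$$\begin{gathered}p(b\tau)=m^{1-b^2/(2v)+o(1)},\\ p(t+a\epsilon)\asymp p(t)\ \ (|a|\le3),\qquad p(t+a\epsilon)\lesssim e^{-ca}p(t)\ \ (a\ge-3).\end{gathered}\tag{10}$$

**Step 4: a crude sparsity bound.** The function $f=\big(\sum_j(Z_{jj}-\theta-\tau)_+^2\big)^{1/2}$ is Lipschitz, and integrating (F1) gives $\mathbb Ef^2\lesssim m^{-c}$. So likely $f\le m^{-c}$. Then at most $f^2/\tau^2\le m^{1-c}$ indices have $u_j^2>\theta+2\tau$.

Fix $i$. By (8), only $O(\tau/\epsilon^2)=m^{1/2+o(1)}$ indices have $|\Delta_{ij}|>\epsilon$. Since $|R_{ij}|\le u_iu_j+|\Delta_{ij}|$, it follows that
$$N_i\big(u_i\sqrt{\theta+2\tau}+\epsilon\big)\le m^{1-c}.$$
By (9) and (10), the argument of $N_i$ is $\gtrsim\tau$. Thus likely $u_i^2\gtrsim\tau$ for every $i$, and therefore $\theta\asymp\tau$.

For $j\in\Omega_i$, (3) now gives $|Z_{ij}|=u_iu_j\gtrsim\tau$. Hence, likely for all $i$,
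$$d_i\le N_i(c\tau)+m^{1/2+o(1)}\le m^{1-c}.$$

**Step 5: the weights $u_i$ are nearly equal.** By (3), for every $V$,
$$(1-G_{ii})Z_{ii}=\sum_{j\ne i}Z_{ij}G_{ij}.$$
A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set. So, at almost every $V$, differentiating along a unit tangent vector gives
$$(1-G_{ii})\dot Z_{ii}=\sum_{j\in\Omega_i}\dot Z_{ij}G_{ij}+\sum_{j\in\Omega_i\cup\{i\}}Z_{ij}\dot G_{ij}.$$
Here $\|\dot G\|_F,\|\dot Z\|_F\lesssim1$, and $1-G_{ii}\gtrsim1$ by (8). On a likely event, Cauchy–Schwarz, (8) and Step 4 yield
$$\|\nabla Z_{ii}\|\lesssim\ell\sqrt{(1+d_i)/m}\le m^{-c}.$$
Lemma 3 and Markov's inequality give $\mathbb P(|Z_{ii}-\theta|>\epsilon)\le O(\ell m^{-c})^{2q}$ with $q\asymp\ell$. Therefore it is likely that

$$|u_iu_j-\theta|\le\epsilon\qquad\text{for all }i,j.\tag{11}$$

**Step 6: the sharp sparsity bound.** Work on the events (8), (9) and (11), and put $N=p(\theta)$. If $|R_{ij}|>\theta+2\epsilon$, then $|\Delta_{ij}|>\epsilon$. By (7), (9) and (10),

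$$m\epsilon^2N\lesssim\|H\|_F^2+\ell.\tag{12}$$

For $a\ge-1$ and $i\ne j$, let $X_{ij}=(|R_{ij}|-\theta-a\epsilon)_+$. By (3) and (11),
$$\Delta_{ij}H_{ij}\le\big((a+1)\epsilon+X_{ij}\big)|G_{ij}|.$$
By (8)–(10),
$$\sum_{j\ne i}X_{ij}^2=\int_0^\mu2t\,N_i(\theta+a\epsilon+t)\,dt\lesssim e^{-ca}\epsilon^2N+\ell^4/m .$$
Moreover, $\sum_{i\ne j}|G_{ij}|\le m$ and $\sum_i\Delta_{ii}^2\lesssim\ell^2$ by (2) and (8). Insert these bounds into (7) and apply Cauchy–Schwarz. With constants independent of $a$, we obtain

$$\|H\|_F^2\lesssim(a+1)m\epsilon+e^{-ca}m\epsilon^2N+\ell^4.\tag{13}$$

For a large constant $a$, (12) lets us absorb the middle term. Thus $\|H\|_F^2\lesssim m\epsilon$ and $N\lesssim1/\epsilon$.

Since $\|H\|_F^2\lesssim m$ always, also $\mathbb E\|H\|_F^2\lesssim m\epsilon$. As in Step 2, it is then likely that $\|H_i\|^2,\|\Delta_i\|^2\lesssim\epsilon$ for all $i$. Every $j\in\Omega_i$ has $|\Delta_{ij}|>\epsilon$ or $|R_{ij}|\ge\theta-2\epsilon$, so
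$$d_i\le N_i(\theta-3\epsilon)+\|\Delta_i\|^2/\epsilon^2\lesssim1/\epsilon .$$

On the other hand, $G^\sharp u=u$ and (11) give $\sum_{j\ne i}|G_{ij}|=1-g+o(1)$. By Cauchy–Schwarz, $d_i\sum_{j\ne i}G_{ij}^2\gtrsim1$. Together with the two upper bounds, this forces

$$d_i\asymp1/\epsilon,\qquad\sum_{j\ne i}G_{ij}^2\asymp\epsilon,\qquad\|H\|_F^2\asymp m\epsilon.\tag{14}$$

Now (13) with $a=-1$ gives $N\gtrsim1/\epsilon$. So $p(\theta)=m^{1/2+o(1)}$, and (10) shows that $\theta=(\sqrt v+o(1))\tau$.

**Step 7: from sparsity to the spectral norm.** At almost every $V$, the gradient of $G_{ij}$ vanishes for $j\notin\Omega_i\cup\{i\}$. As $G$ is Lipschitz, every unit vector $z$ satisfies
$$z^\top\Gamma(G)z=\sum_i\|\nabla(Gz)_i\|^2\lesssim\sum_i\ \sum_{j\in\Omega_i\cup\{i\}}z_j^2=\sum_j(1+d_j)z_j^2 .$$
By (14), Lemma 3 applies with $\sigma^2\asymp1/\epsilon$. Since $\mathbb EH$ is a multiple of $I$, we also have $\|\mathbb EH\|\le\mathbb E\|H_1\|\lesssim\sqrt\epsilon$. By Markov's inequality, with probability at least $1-m^{-2}$,

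$$\|H\|\lesssim\tau/\sqrt\epsilon=\ell^{3/4}m^{-1/4}.\tag{15}$$

**Step 8: the candidate is the optimum.** The events above hold together with probability at least $1-1/m$. By (15), $G\in\mathcal J$, so $Z=M(G)-\Sigma$. Define $W=BM(G)^{-1}$.

Then $W^\top W=G$ and $|G|u=u$ with $u$ positive, so $W\in\mathcal A$. For any $W'\in\mathcal A$, Lemma 1 gives $\langle Z,W'^\top W'-G\rangle\le0$. By (6), $W$ is the unique minimizer, and property 1 is part of (14).

Next, $W-\gamma Q=\gamma W\Delta S^{-1}$, and all singular values of $W$ and $S$ are $\asymp1$. The Frobenius estimate in property 2 therefore follows from (7) and (14). The map $X\mapsto X^{-1/2}$ has a bounded Lipschitz constant in spectral norm on $\{X\succeq cI\}$. So $\|\Delta\|=\|M(gI)-M(G)\|\lesssim\|H\|$, and (15) gives the spectral estimate. By (14), $G$ has spectral distance $\gtrsim\sqrt\epsilon$ from every multiple of $I$. With (15), this gives the claim on the condition number.

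Finally, (6), (11) and the value of $\theta$ yield
$$\mathcal L_V(\gamma Q)-\mathcal L_V(W)=(1-g)\operatorname{tr}Z+O(m\epsilon)=(1-g+o(1))\sqrt{v\,m\ell},$$
which is property 3. ∎
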